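# Algebraic Constraints Identify Causal Order Without Conditional Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery usually reads the order of variables from their conditional independences, so it is silent about distributions that have none. Garrabrant (2021) asked whether order can be inferred from such a distribution anyway, because a function of a few independent sources satisfies polynomial constraints that need not be independences. We answer this question and find the exact threshold. Let $Y=h(X,N)$, where $X$ has $a$ values, $Y$ has $b$ values, and the noise $N$ consists of $n$ independent bits. First, for all but a vanishing fraction of mechanisms $h$, the distribution determines the mechanism if and only if $n<a(b-1)$. The conclusion holds in every finite model that produces the distribution without fine-tuning, however many sources that model has and however they are shared. Second, over a wide range of sizes, every such model places $X$ strictly before $Y$, although no functions of $(X,Y)$ satisfy a nontrivial conditional independence. Third, the result extends to arbitrary directed acyclic graphs, and the structure can be learned in the limit from observational samples.

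## 1 Introduction

Many questions in science and machine learning turn on which of two variables comes first, and experiments that would settle them are often unavailable. The standard approach assumes faithfulness: the conditional independences in the data come from causal structure and not from a coincidence of parameters [17]. This can orient some edges of a graph. It cannot orient a single dependent pair, or any edge of a complete graph.

Factored space models extend this approach [6, 7]. They treat the observations as a function of independent sources, and they place one variable before another if it depends on a subset of the other's sources. Independences among *all functions* of the observations then count as evidence. For example, independence between a bit $X$ and the parity $X\oplus Y$ can show that $X$ precedes $Y$. Some independence is still required.

Garrabrant [6, Section 7.1] raised the problem of removing that requirement. His motivation was a parameter count. A model with $n$ binary sources and more than $n+1$ outcomes can produce only a lower-dimensional set of distributions, yet a random map from sources to outcomes is unlikely to create any independence. The count shows that constraints exist, but it does not show that they identify anything. For instance, a binary mediator forces the joint table of $X$ and $Y$ to have rank at most two whichever way the influence runs. To infer order, one must exclude every competing model with the same constraints, and there are infinitely many candidates.

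We show that the count gives the right answer for almost all mechanisms. Varying the distribution of one source moves the observed distribution along a straight line. We prove that any such line through a generic distribution of the model changes at most one of the true noise probabilities. This assigns each relevant source of a competing model to a single true noise bit.

The paper contributes three results:

1. A random mechanism with $n$ noise bits is identified exactly when its conditional probability table has more than $n$ free entries (Theorem 1).
2. Causal order can be identified from distributions with no nontrivial conditional independence among any functions of the data (Theorem 2).
3. The same holds for the equations and ancestral order of an arbitrary graph (Corollary 2.1). A standard Bayesian argument turns these results into a consistent estimator (Theorem 3).

As a small illustration of the constraints involved, suppose that a device has two independent binary components $N_1,N_2$. A setting $X\in\{1,2,3\}$ determines whether the reading $Y$ is $N_1$, $N_2$, or $N_1\oplus N_2$. The rates $q_x=P(Y=1\mid X=x)$ satisfy $q_3=q_1+q_2-2q_1q_2$ for all component probabilities, although the model implies no nontrivial independence. We ask when identities of this kind reveal the process behind them.

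## 2 Related work

Garrabrant [6] introduced finite factored sets and their temporal order. Garrabrant et al. [7] recast them as factored space models and related them to Bayesian networks, and Mayer [11] extended their independence criterion to general probability spaces. The inferences of order in these papers rely on independences between functions of the data.

Causal models are known to imply other constraints. Graphs with hidden variables imply Verma constraints [5, 18], and constraints of a given model can be derived by elimination [8]. A complete graph with unrestricted mechanisms implies none. The work closest to ours is that of Lee and Spekkens [10]. They derive the constraints of functional models with binary latent variables and classify the models with two binary observed variables. We study large mechanisms and allow competing models with arbitrary finite sources.

Other methods orient discrete variables by restricting the mechanism and excluding hidden common causes. Peters et al. [13] assume additive noise. Kocaoglu et al. [9] show that, for two $m$-valued variables and a generic mechanism, the reverse model needs at least $m(m-1)$ noise states. This identifies the direction when the true noise has fewer states. Compton et al. [1] give an analogue for noise of low entropy. Our assumption is different: the noise consists of independent bits, but its number of states can be exponential in the size of the table. We also recover the mechanism, and competitors may share sources between variables.

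Our central lemma is an elementary form of the Noether–Fano method from birational geometry, where conditions on the rank of quadratic terms are also a familiar tool [14]. We use the method to classify lines in a statistical model, and we verify its hypotheses for random tables of zeros and ones.

## 3 Preliminaries and Examples

Let $\Omega$ be a finite set of outcomes. A *feature* is any function on $\Omega$. We write $[a]=\{1,\dots,a\}$.

**Definition 1.** (Model). A model $M$ is a map $f:S\to\Omega$, where $S=S_1\times\dots\times S_k$ is a product of finite nonempty sets called sources. A parameter $\eta$ gives a distribution $\eta_l$ on each source. We write $P_\eta$ for probabilities when the sources are independent.

This covers every acyclic structural causal model with finitely many independent, finite-valued exogenous variables, including those with hidden common causes. We describe $\eta_l$ by a *block* of $|S_l|-1$ free coordinates. Every probability is then a polynomial with integer coefficients that is affine in each block. Features become functions on $S$ by composition with $f$.

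**Definition 2.** (History and order [6]). The history $\mathcal H(F)$ of a function $F$ on $S$ is the set of sources $l$ such that $F$ differs at two points that differ only in coordinate $l$. We say that $F$ is strictly before $F'$ if $\mathcal H(F)\subsetneq\mathcal H(F')$.

**Definition 3.** (Explanation). Let $\mathcal I(M)$ be the ideal of polynomials in the outcome probabilities, with rational coefficients, that vanish at every $P_\eta$. Two models are equivalent if they have the same ideal. A model $M$ explains a distribution $P$ if $P=P_\eta$ for some $\eta$ and every rational polynomial that vanishes at $P$ belongs to $\mathcal I(M)$.

The last requirement is faithfulness applied to all polynomial identities, of which conditional independences are a quadratic special case. It excludes only a null set. There are countably many polynomials outside $\mathcal I(M)$, and each vanishes at $P_\eta$ for a null set of parameters. Thus $M$ explains $P_\eta$ for almost every $\eta$. Any two explanations of the same distribution are equivalent.

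**Definition 4.** (Mechanism). Let $h:[a]\times\{0,1\}^n\to[b]$, and let $W,X,Y$ be features such that $X$ is a function of $W$. We say that $h$ generates $Y$ from $X$ after $W$ in a model if $X$ takes every value in $[a]$ and there are nonconstant functions $N_1,\dots,N_n:S\to\{0,1\}$ such that

$$
Y=h(X,N_1,\dots,N_n)\ \text{ on all of } S,
$$

and the histories $\mathcal H(W),\mathcal H(N_1),\dots,\mathcal H(N_n)$ are pairwise disjoint.

In a graph, $X$ is the tuple of parents of $Y$, and $W$ is the tuple of all earlier variables. For a single pair, $W=X$.

**Definition 5.** (Rigidity). A mechanism $h$ is rigid if, whenever it generates $Y$ from $X$ after $W$ in some model, it does so in every equivalent model.

Three models of $\Omega=[a]\times[b]$ will serve as examples.

- The **forward model** $M_h$ has sources $X,N_1,\dots,N_n$ and sets $Y=h(X,N)$.
- The **reversed model** has sources $Y\in[b]$ and $X_1,\dots,X_b\in[a]$ and sets $X=X_Y$. If $a,b\ge2$, it places $Y$ strictly before $X$.
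- The **one-source model** draws the pair $(X,Y)$ from a single source.

The last two can produce every distribution on $\Omega$.

## 4 Algebraic constraints and mechanisms

The table $P(Y\mid X)$ has $a(b-1)$ free entries, while the noise has $n$ parameters. Our main result says that one spare entry is necessary and sufficient. All implied constants in the paper are absolute.

**Theorem 1.** *Let $b\ge2$ and $1\le a\le2^{2^{n-2}}$, and draw $h:[a]\times\{0,1\}^n\to[b]$ uniformly at random. With probability $1-O(n^22^{-n/2})$:*

1. *If $n<a(b-1)$, then $h$ is rigid, and the probabilities of the noise bits are rational functions of the table $P(Y\mid X)$.*
2. *If $n\ge a(b-1)$, then $M_h$ is equivalent to both the reversed model and the one-source model, and $h$ is not rigid.*

The case $a=1$ is a random map from $n$ bits to $b$ outcomes, and the threshold is Garrabrant's count $b>n+1$. A map that compresses $2^n$ states into only $n+2$ outcomes is therefore typically recoverable from one generic distribution of its output. Every explanation computes $n$ bits from disjoint groups of its sources and then applies that map.

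The proof first shows that the table determines the noise probabilities. They are then rational functions of the parameters of any equivalent model. As one source of that model varies along a line, each entry of the table is a ratio of affine functions. Most poles of the noise probabilities must therefore cancel in the table. Each cancellation forces a zero of a Jacobian determinant, and counting its zeros and poles leaves room for only one noise probability to vary.

## 5 Algebraic constraints and causal order

Call an independence $F\perp F'\mid F''$ *trivial* if, on each level set of $F''$, at least one of $F$ and $F'$ is constant. Trivial independences hold in every distribution.

**Theorem 2.** *Let $2\le a,b\le2^{n/4}$ and $n<a(b-1)$, and draw $h$ uniformly at random. With probability $1-O(n^22^{-n/2})$, the following hold for almost every parameter $\eta$ of $M_h$:*

1. *Every conditional independence among features of $(X,Y)$ under $P_\eta$ is trivial.*
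2. *In every model that explains $P_\eta$, $X$ is strictly before $Y$.*

This answers Garrabrant's question. The reversed model also implies only trivial independences, so a method that uses independences alone cannot separate the two orders. The theorem includes binary labels: for $b=2$, it applies from $a=n+1$ onward.

Rigidity does not depend on the surrounding model, so it can be applied one node at a time.

**Corollary 2.1.** *Let $G$ be a directed acyclic graph whose node $V_j$ has $b_j\ge2$ values. Give each root its own source. Give each other node $n_j$ private noise bits and a uniformly random mechanism $h_j$. Suppose that its number $a_j$ of parent configurations satisfies $a_j,b_j\le2^{n_j/4}$ and $n_j<a_j(b_j-1)$. With probability $1-O(\sum_jn_j^22^{-n_j/2})$, in every equivalent model:*

1. *The same structural equations hold, with roots and noise bits that have pairwise disjoint histories.*
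2. *$V_i$ is strictly before $V_j$ if and only if $V_i$ is a proper ancestor of $V_j$ in $G$.*

## 6 Learning from samples

Definition 3 concerns exact identities, but they can be learned in the limit. The next statement is an application of Doob's consistency argument [3], in the spirit of Cover's test for a rational mean [2].

**Theorem 3.** *For each finite $\Omega$, there is an estimator with the following property. For every model $M$ and almost every $\eta$, given i.i.d. samples from $P_\eta$, it almost surely outputs a model equivalent to $M$ at all sufficiently large sample sizes.*

The estimator is not told the number of sources, the graph, or the mechanisms. In the settings of Theorem 1(1), Theorem 2, and Corollary 2.1, its output eventually has the structure that those results identify.

## 7 Discussion

We have shown that causal order can be inferred without conditional independence. For a typical mechanism, one more table entry than noise bits is enough to identify the mechanism against all finite competitors. Without that entry, the forward model satisfies no equality constraint beyond normalization.

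The results have three limitations. First, they are asymptotic and the constants are large. Theorem 3 gives no rate or efficient algorithm, and we expect the required precision to be very high near the threshold. Second, they concern random mechanisms with independent binary noise. The appendix gives sufficient conditions for a particular mechanism, but structured mechanisms may fail them. Third, what is identified is the dependence of the variables on the sources. Using $Y=h(X,N)$ to predict an intervention on $X$ requires the usual further assumption that $Y$ responds to $X$ itself and not to a perfect copy of it.

## A Proofs

We may assume $n\ge240$. We use four standard facts.

- **(T1)** If a random vector has independent coordinates, none of which takes any value with probability above $1-\gamma$, then it lies in a fixed subspace of codimension $r$ with probability at most $(1-\gamma)^r$. This is because $r$ coordinates are determined by the others [12].
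- **(T2)** Take independent bits, each taking each value with probability at least $1/34$. A linear form in them with $k$ nonzero real coefficients takes any fixed value with probability $O(k^{-1/2})$ [4, 15].
- **(T3)** A list of $m$ polynomials of degree at most $\delta$ in $D$ variables has at most $\binom{m\delta+D}{D}$ patterns of vanishing and nonvanishing [16].
- **(T4)** If $f_1,\dots,f_n\in\mathbb Q[\theta_1,\dots,\theta_n]$ are algebraically independent, then $[\mathbb Q(\theta):\mathbb Q(f)]\le\prod_i\deg f_i$, by Bézout's theorem.

### A.1 Proof of Theorem 1

A polynomial is *multi-affine* if it has degree at most one in each variable. A *box* is a product of two-element subsets of $\mathbb R$. A multi-affine polynomial is determined by its values on any box. For a function $\xi$ on $\{0,1\}^n$, its multi-affine extension is

$$
\hat\xi(\theta)=\sum_s\xi(s)\chi_s(\theta),\qquad \chi_s(\theta)=\prod_i\theta_i^{s_i}(1-\theta_i)^{1-s_i}.
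$$

Let $q_{xy}$ be the extension of $\mathbf 1[h(x,\cdot)=y]$. It equals $P(Y=y\mid X=x)$ when bit $i$ has mean $\theta_i$.

For $J\subseteq[n]$ and multi-affine $g$, put $g^J(z)=g(\theta)\prod_{i\in J}z_i$, where $\theta_i=1/z_i$ for $i\in J$ and $\theta_i=z_i$ otherwise. Then $g^J$ is also multi-affine.

When $n<a(b-1)$, we define sixteen indicator functions $\xi_j$ on the cube.

- If $a\ge16$, let $\xi_j(s)=\mathbf 1[h(j,s)\le\lfloor b/2\rfloor]$.
- Otherwise $b\ge17$. Split $[b]$ into 17 groups whose sizes differ by at most one, and let $\xi_j(s)$ indicate that $h(1,s)$ is in group $j$.

Put $g_j=\hat\xi_j$. Each $g_j$ is a sum of entries $q_{xy}$ from one row $x$. Call $h$ *regular* if it satisfies the following conditions.

- **(R1)** The $q_{xy}$ generate the field $\mathbb Q(\theta)$.
- **(R2)** For all $J\subseteq[n]$, $z\in\mathbb C^n$, and nonzero $c\in\mathbb C^{16}$, the Hessian of $\sum_jc_jg_j^J$ at $z$ has rank at least 16.
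- **(R3)** The functions $h(x,\cdot)$ are distinct, and each depends on every bit.
- **(R4)** The only box on which $g_1$ takes all its values in $\{0,1\}$ is $\{0,1\}^n$.

For a rational function of $t$, let $\deg_t$ be its number of poles, counted with multiplicity and including infinity.

**Lemma 1.** *Assume (R2). Let $\phi_1,\dots,\phi_n\in\mathbb Q(t,u_1,\dots,u_r)$ be algebraically independent over $\mathbb Q$, with $\deg_tg_j(\phi)\le1$ for all $j$. Then $d:=\sum_i\deg_t\phi_i\le1$.*

*Proof.* Suppose $d\ge1$. Let $K$ be the algebraic closure of $\mathbb Q(u)$. It embeds in $\mathbb C$, so (R2) holds over $K$. After replacing $t$ by $t_0+1/t$ for a suitable rational $t_0$, we may assume that no $\phi_i$ has a pole at infinity. This preserves the hypotheses and $d$.

*Step 1: a global count.* The derivations $\partial/\partial u_k$ extend to $K$, and then to $K(t)$ by acting on coefficients. The Jacobian of $\phi$ has rank $n$ by algebraic independence, and $\partial_t\phi\ne0$. Hence we can choose $\delta_2,\dots,\delta_n$ among these derivations so that

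$$
\Delta=\det(\partial_t\phi,\delta_2\phi,\dots,\delta_n\phi)\ne0.
$$

Let $T\subset K$ be the set of poles of the $\phi_i$. The function $\Delta$ has no finite pole outside $T$. At infinity, its first column vanishes to order at least two and its other columns have no pole. The orders of a nonzero rational function sum to zero, so

$$
\sum_{\tau\in T}\operatorname{ord}_\tau\Delta\le-2. \tag{A.1}
$$

*Step 2: a local bound.* Fix $\tau\in T$. Let $\pi=t-\tau$, and let $\mathcal O\subset K(t)$ be the discrete valuation ring of functions with no pole at $\tau$. Let $J$ index the $\phi_i$ that have a pole at $\tau$, and let $e_\tau$ be the sum of their pole orders. Thus $\sum_\tau e_\tau=d$. Put $z_i=1/\phi_i$ for $i\in J$ and $z_i=\phi_i$ otherwise, so that $z\in\mathcal O^n$.

Define $D_1=\pi\partial_t$ and $D_k=\delta_k+(\delta_k\tau)\partial_t$ for $k\ge2$. These derivations preserve $\mathcal O$. Since $D_1\pi=\pi$ and $D_k\pi=0$ for $k\ge2$, they also preserve each ideal $\pi^\mu\mathcal O$. Let $Z=(D_kz_i)_{i,k}$. Then $\det Z=\pm\pi\Delta\prod_{i\in J}\phi_i^{-2}$, and so

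$$
\operatorname{ord}_\tau\Delta=\operatorname{ord}_\tau\det Z-2e_\tau-1. \tag{A.2}
$$

We claim that **if eight of the functions $g_j^J(z)$ are divisible by $\pi^\mu$, where $\mu\ge1$, then $\operatorname{ord}_\tau\det Z\ge4\mu$.**

Put $\nu=\lceil\mu/2\rceil$. It suffices to find eight row vectors $v\in\mathcal O^n$, linearly independent modulo $\pi$, with $vZ\equiv0\pmod{\pi^\nu}$. Completing them to an invertible matrix over $\mathcal O$ then shows that $\pi^{8\nu}$ divides $\det Z$.

Let $\Gamma$ be the $8\times n$ matrix of gradients of the eight polynomials $g_j^J$ at $z$. The chain rule gives $\Gamma Z\equiv0\pmod{\pi^\mu}$. By Smith normal form, there is $U\in GL_8(\mathcal O)$ such that the rows of $U\Gamma$ are $\pi^{\nu_j}v_j$, with the $v_j$ independent modulo $\pi$. A zero row has $\nu_j=\infty$. If every $\nu_j<\nu$, then the $v_j$ are the required vectors, because $\mu-\nu_j\ge\mu-\nu+1\ge\nu$.

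Otherwise some row $c$ of $U$ satisfies $c\Gamma\equiv0\pmod{\pi^\nu}$, and $c$ is nonzero modulo $\pi$. Apply each $D_k$ to this congruence. With $Q=\sum_jc_j\operatorname{Hess}g_j^J(z)$ and $C=(D_kc_j)_{j,k}$, we obtain

$$
QZ+\Gamma^{\mathsf T}C\equiv0\pmod{\pi^\nu}.
$$

The rows $v$ with $v\Gamma^{\mathsf T}=0$ form a direct summand of $\mathcal O^n$ of rank at least $n-8$. By (R2), $Q$ has rank at least 16 modulo $\pi$. Hence eight of the corresponding rows $vQ$ are independent modulo $\pi$. Each satisfies $(vQ)Z\equiv0\pmod{\pi^\nu}$, which proves the claim.

*Step 3: comparison.* We have $\operatorname{ord}_\tau g_j^J(z)=e_\tau+\operatorname{ord}_\tau g_j(\phi)$. Each $g_j(\phi)$ has at most one pole, and that pole is simple. Call $\tau$ exceptional if at least nine of the sixteen have their pole there. At most one point is exceptional.

If $\tau$ is not exceptional, the claim applies with $\mu=e_\tau$. Then (A.2) gives $\operatorname{ord}_\tau\Delta\ge2e_\tau-1\ge e_\tau$.

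If $\tau$ is exceptional and $e_\tau\ge2$, the claim applies with $\mu=e_\tau-1$. This gives $\operatorname{ord}_\tau\Delta\ge2e_\tau-5\ge e_\tau-3$.

If $\tau$ is exceptional and $e_\tau=1$, we use the fact that $\pi$ divides the first column of $Z$. This gives $\operatorname{ord}_\tau\Delta\ge-2=e_\tau-3$.

Summing over $T$ and using (A.1) yields $d-3\le-2$. ∎

**Lemma 2.** *Every regular mechanism is rigid.*

*Proof.* Suppose that $h$ generates $Y$ from $X=x(W)$ after $W$ in $M$. Let $M'$ be equivalent to $M$, with parameters $\eta'$ and probabilities $P'$. We treat probabilities as polynomials in the parameters.

Equality of the ideals gives an isomorphism from the field generated by the outcome probabilities of $M$ to that of $M'$, matching the probability of each outcome. In $M$, the polynomials $\theta_i=P_\eta(N_i=1)$ are nonconstant and use disjoint sets of variables, so they are algebraically independent. Also,

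$$
P_\eta(W=w,Y=y)=P_\eta(W=w)\,q_{x(w)y}(\theta).
$$

Every $P_\eta(X=x)$ is a nonzero polynomial. So the first field contains every $q_{xy}(\theta)$, and by (R1) it contains every $\theta_i$. Their images $\phi_i\in\mathbb Q(\eta')$ are algebraically independent and satisfy

$$
P'(W=w,Y=y)=P'(W=w)\,q_{x(w)y}(\phi). \tag{A.3}
$$

Every $P'(X=x)$ is nonzero too, so $X$ takes all its values in $M'$.

*Step 1: vary one source.* Take a nonzero rational direction within one block of $\eta'$. Choose rational linear coordinates $(t,u)$ in which $\partial_t$ is differentiation in that direction. Every probability in $M'$ is affine in $t$. By (A.3), each $g_j(\phi)$ is a ratio of two such probabilities. Lemma 1 shows that at most one $\phi_i$ depends on $t$.

Suppose that $\phi_i$ does. For each $w$, (R3) gives a $y$ such that $q_{x(w)y}$ depends on its $i$th argument. Thus $q_{x(w)y}(\phi)=\alpha+\beta\phi_i$ with $\alpha,\beta\in\mathbb Q(u)$, and $\beta\ne0$ by algebraic independence. By (A.3), $P'(W=w)\phi_i$ is affine in $t$. Summing over $w$ shows that $\phi_i$ is affine in $t$. As it is nonconstant in $t$, no $P'(W=w)$ can depend on $t$.

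*Step 2: separate the sources.* By Step 1, the second derivative of each $\phi_i$ vanishes in every rational direction within a block. So all its second partial derivatives within a block vanish. Its Taylor expansion at a point where it is defined shows that $\phi_i$ is a polynomial that is affine in each block.

Suppose that one block affected both $\phi_i$ and a second function, either another $\phi_k$ or some $P'(W=w)$. For each of the two, the rational directions in that block with zero derivative form a proper subspace. A direction outside both subspaces contradicts Step 1.

For a point $s$ in the source space of $M'$, let $N_i'(s)$ be the value of $\phi_i$ at the parameter that puts all mass on $s$. Since $\phi_i$ is affine in each block, it equals the expectation of $N_i'$. Hence $N_i'$ is nonconstant. By the previous paragraph, $W,N_1',\dots,N_n'$ have pairwise disjoint histories. In particular, their joint range is the product of their ranges.

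*Step 3: recover the mechanism.* Evaluating (A.3) at the point mass on $s$, with $w=W(s)$, gives

$$
q_{X(s)y}(N'(s))=\mathbf 1[Y(s)=y].
$$

Therefore $g_1$ takes only the values 0 and 1 on the product of the ranges of the $N_i'$. Applying (R4) to each box in that product shows that every range is $\{0,1\}$. The displayed equation now says that $Y=h(X,N')$. ∎

**Lemma 3.** *Under the hypotheses of Theorem 1, the following hold with probability $1-O(n^22^{-n/2})$. If $n<a(b-1)$, then $h$ is regular. If $n\ge a(b-1)$, then the $q_{xy}$ with $y<b$ are algebraically independent.*

*Proof.* We treat the conditions in turn.

*Condition (R1) and algebraic independence.* Let $L=\mathbb Q(\theta)$, and let $E$ be a proper subfield. Suppose that $A\subseteq\{0,1\}^n$ contains at least $R$ cube edges in each direction. We first show that

$$
\mathcal U=\{\xi\in\mathbb Q^A:\hat\xi\in E\}\quad\text{has codimension at least }R/2, \tag{A.4}
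$$

where $\xi$ is extended by zero outside $A$.

Choose $i$ with $\theta_i\notin E$. For $\xi$ supported on the lower endpoints of the edges of $A$ in direction $i$, let $\xi^+$ be its shift to the upper endpoints. If the codimension were below $R/2$, some nonzero such $\xi$ would have both $\xi$ and $\xi^+$ in $\mathcal U$. The ratio of their extensions is $\theta_i/(1-\theta_i)$, so $\theta_i\in E$, a contradiction.

Now split $[b]$ into $b'=\min(b,n+2)$ groups whose sizes differ by at most one. Each has probability at least $\gamma=1/(2n+4)$. Proceed through the rows of $h$. In row $x$, for $l=1,\dots,b'-1$, reveal which of the points not yet assigned have $h(x,s)$ in group $l$. Stop after $\min(a(b-1),n+1)$ steps.

At step $k$, let $A_k$ be the set of unassigned points and $f_k$ the extension of the revealed indicator. Each $f_k$ is a sum of some $q_{xy}$. Given the past, the revealed bits on $A_k$ are independent and take each value with probability at least $\gamma$.

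Unconditionally, $A_k$ contains each point independently with probability at least $\gamma$. Put $R=\gamma^22^{n-2}$. By a Chernoff bound, every $A_k$ has at least $R$ edges in each direction, except with probability $n(n+1)e^{-R/4}$. Whenever $A_k$ does, (A.4) and (T1) show that $f_k$ lies in any proper subfield determined by the past with conditional probability at most $\varepsilon=(1-\gamma)^{R/2}$.

For $k\le n$, apply this to the subfield of elements of $L$ algebraic over $\mathbb Q(f_1,\dots,f_{k-1})$. It follows that the first $\min(a(b-1),n)$ polynomials are algebraically independent, except with additional probability $n\varepsilon$. If $n\ge a(b-1)$, then $b'=b$, and this proves the second assertion.

If $n<a(b-1)$, there is one more step. By (T4), there are at most $n^n$ embeddings of $L$ into its algebraic closure that fix $f_1,\dots,f_n$. Each one other than the inclusion fixes only a proper subfield of $L$. Except with probability $n^n\varepsilon$, none of these fixes $f_{n+1}$, in which case $\mathbb Q(f_1,\dots,f_{n+1})=L$. The total failure probability is $\exp(-\Omega(2^n/n^3))$.

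*Condition (R2).* The vectors $(\xi_1(s),\dots,\xi_{16}(s))$ are independent across $s$. In both cases of the construction, the best guess of one coordinate from the other fifteen is correct with probability at most $33/34$. In the second case, this is because groups $j$ and 17 cannot be distinguished without $\xi_j$.

Suppose that (R2) fails at $(J,z,c)$. Scale $c$ so that some $c_{j_0}=1$. We have $\chi_s^J(z)=\prod_i\lambda_{i,s_i}(z_i)$, where $\lambda_{i,0}$ and $\lambda_{i,1}$ are linearly independent affine functions. So there is a vertex $s^*$ with $\chi_{s^*}^J(z)\ne0$. Let $B$ be the Hamming ball of radius two around $s^*$. It has $m=1+n+\binom n2$ points.

Record the value, gradient, and mixed second derivatives of each $\chi_s^J$ at $z$, for $s\in B$. We claim that the resulting $m\times m$ matrix is invertible. To see this, substitute $z+\epsilon$ and work modulo all $\epsilon_i^2$ and all monomials of degree three. In this $m$-dimensional ring, $\chi_{s^*}^J$ is a unit. Each ratio $\lambda_{i,1-s_i^*}/\lambda_{i,s_i^*}$ has the form $\alpha_i+\beta_i\epsilon_i$ with $\beta_i\ne0$. Products of at most two distinct ratios form a basis by triangularity, which proves the claim.

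Fix $(J,j_0,s^*)$, and condition on all the bits $\xi_j(s)$ except those with $j=j_0$ and $s\in B$. A Hessian of rank at most 15 is a product of an $n\times15$ matrix and a $15\times n$ matrix. Take as parameters these two matrices, $z$, the other fifteen $c_j$, and the value and gradient of $\sum_jc_jg_j^J$ at $z$. There are $32n+16$ parameters.

On failure, the $m$ remaining bits solve an invertible linear system whose entries are polynomials of degree at most $n+1$ in these parameters. By Cramer's rule, the bits are determined by the vanishing pattern of $m$ polynomials of degree at most $m(n+1)$. By (T3), only $n^{O(n)}$ bit patterns can cause failure.

By independence across $s$, the largest conditional probability of a pattern has expectation at most $(33/34)^m$. A union bound over $(J,j_0,s^*)$ gives failure probability at most

$$
16\cdot4^n\,n^{O(n)}(33/34)^m=e^{-\Omega(n^2)}.
$$

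*Condition (R3).* A given row ignores a given bit with probability $b^{-2^{n-1}}$. Two given rows coincide with probability $b^{-2^n}$. Since $a\le2^{2^{n-2}}$, the failure probability is at most $(n+1)2^{-2^{n-2}}$.

*Condition (R4).* Write $g=g_1$ and $\Pi=\prod_i\theta_i$. Let $c,c_i,c_{ij}$ be the coefficients in $g$ of $\Pi$, $\Pi/\theta_i$, and $\Pi/(\theta_i\theta_j)$.

The coefficient $c$ is a signed sum of $2^n$ independent bits. Differentiating $g$ in all variables except $\theta_i,\theta_j$ gives a polynomial $\psi(\theta_i,\theta_j)$ with

$$
cc_{ij}-c_ic_j=\psi(0,0)\psi(1,1)-\psi(0,1)\psi(1,0).
$$

These four values of $\psi$ are independent signed sums of $2^{n-2}$ bits. By (T2), except with probability $O(n^22^{-n/2})$, we have $c\ne0$ and

$$
\kappa_{ij}:=c_{ij}/c-c_ic_j/c^2\ne0\qquad\text{for all } i\ne j.
$$

On this event, suppose that $g$ is Boolean on the box $\prod_i\{r_i,r_i+\beta_i\}$. Substitute $r_i+\beta_i\theta_i$ for $\theta_i$, and mark the new coefficients with primes. Expansion gives

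$$
c'=c\prod_i\beta_i,\qquad \frac{c_i'}{c'}=\frac{c_i/c+r_i}{\beta_i},\qquad \kappa_{ij}'=\frac{\kappa_{ij}}{\beta_i\beta_j}.
$$

The old and new coefficients thus determine all products $\beta_i\beta_j$ with $i\ne j$. They therefore determine $\beta$ up to a common sign, and then $r$. Both polynomials extend Boolean functions, so these $O(n^2)$ coefficients are integers of absolute value at most $2^n$. Hence the box belongs to a list of $2^{O(n^3)}$ boxes that does not depend on $h$.

It remains to bound the probability for one fixed box other than the cube. Let $I\ne\emptyset$ index its sides that differ from $\{0,1\}$. From each such side, choose a value $r_i^*\notin\{0,1\}$. By (T2), there is a constant $k_0$ such that a form with $2^{k_0}$ nonzero coefficients takes each value with probability at most $1/4$.

If $|I|\ge k_0$, fix $k_0$ of these coordinates at $r_i^*$. The resulting polynomial must be Boolean on the remaining box, which leaves $2^{2^{n-k_0}}$ possibilities for it. Its values on $\{0,1\}^{n-k_0}$ are independent forms with $2^{k_0}$ nonzero coefficients each. The probability is therefore at most $(2/4)^{2^{n-k_0}}$.

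If $|I|<k_0$, fix all coordinates in $I$ at $r_i^*$. The remaining box is a cube. At each of its vertices, $g$ is a form in a separate set of $2^{|I|}\ge2$ bits, with nonzero coefficients that sum to one. Some coefficient is therefore outside $\{0,1\}$. With probability at least $34^{-2^{k_0}}$, only the corresponding bit equals one, and the value is not Boolean. These events are independent across at least $2^{n-k_0}$ vertices.

In both cases the probability is $\exp(-\Omega(2^n))$. A union bound over the list completes the proof. ∎

*Proof of Theorem 1.* Part 1 follows from Lemmas 2 and 3 and (R1).

For part 2, the outcome probabilities of $M_h$ generate a field containing the $a-1$ free probabilities of $X$ and the $a(b-1)$ algebraically independent table entries. Its transcendence degree is therefore $ab-1$. So $\mathcal I(M_h)$ is generated by the requirement that probabilities sum to one. The reversed and one-source models have the same ideal. The one-source model cannot contain two nonconstant bits with disjoint histories, so $h$ is not rigid. ∎

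### A.2 Proof of Theorem 2

1. Call two outcomes *adjacent* if $M_h$ produces them at two points that differ in one source. For outcomes $(x,y)$ and $(x',y')$ with $x\ne x'$, each of the $2^n$ noise values independently witnesses adjacency with probability $b^{-2}$. For distinct outcomes with $x=x'$, use the $2^{n-1}$ disjoint cube edges in one direction. Thus all pairs of distinct outcomes are adjacent, except with probability
$$
(ab)^2\exp(-2^{n-1}/b^2)\le2^n\exp(-2^{n/2-1}).
$$
Suppose that this holds and that $M_h$ explains $P_\eta$. Every outcome is attained, so $P_\eta$ is positive. A nontrivial independence would give four disjoint nonempty events with
$$
P_\eta(E_{00})P_\eta(E_{11})=P_\eta(E_{01})P_\eta(E_{10}).
$$
By Definition 3, this identity would hold at every parameter. Choose two points that differ in one source and have outcomes in $E_{00}$ and $E_{11}$. The uniform distribution on these points is a product distribution, and it gives $1/4=0$, a contradiction.

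2. By Lemma 3, we may assume that $h$ is regular. Every explanation of $P_\eta$ is equivalent to $M_h$, so it satisfies Definition 4 with $W=X$. We show that, whenever Definition 4 and (R3) hold,
$$
\mathcal H(Y)=\mathcal H(X)\cup\mathcal H(N_1)\cup\dots\cup\mathcal H(N_n). \tag{A.5}
$$
The left side is contained in the right because $Y=h(X,N)$. If a source changes $X$ from $x$ to $x'$, disjointness lets us set the noise to a value at which rows $x$ and $x'$ differ. If a source changes $N_i$, it lets us set the other bits so that the current row depends on bit $i$. In both cases the source changes $Y$. This proves (A.5). The noise histories are nonempty and disjoint from $\mathcal H(X)$, so $X$ is strictly before $Y$. ∎

### A.3 Proof of Corollary 2.1

With the stated probability, every $h_j$ is regular and, by the adjacency bound above, every row of every $h_j$ takes all its values. Then every joint configuration of the nodes occurs. Order the nodes topologically with the roots first, and fix an equivalent model.

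1. For two roots, the identity $P'(v_i,v_j)=P'(v_i)P'(v_j)$ holds for all values. The left side is affine in each block, so no block affects both marginals. The roots therefore have disjoint histories. For each other node, apply Lemma 2 with $X$ its parents and $W$ all earlier nodes. This gives the equation $h_j$, with noise histories disjoint from one another and from $\mathcal H(W)$. By (A.5), $\mathcal H(W)$ contains the histories of all roots and all earlier noise bits.

2. By (A.5) and induction, $\mathcal H(V_j)$ is the union of the root and noise histories of $V_j$ and its ancestors. These histories are nonempty and pairwise disjoint. Strict inclusion of node histories therefore coincides with proper ancestry. ∎

### A.4 Proof of Theorem 3

Up to relabeling, there are countably many models of $\Omega$. Give each positive prior probability, and draw its parameters uniformly. Under this prior, $\mathcal I(M)$ is almost surely the set of rational polynomials that vanish at $P_\eta$. Also, $P_\eta$ is almost surely the limit of the empirical frequencies. The equivalence class of $M$ is thus almost surely a measurable function of the infinite sample.

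By martingale convergence, the posterior probability of the true class tends to one almost surely. Output a fixed representative of a class with the greatest posterior probability. Every model has positive prior mass, so Fubini's theorem gives the conclusion for every model and almost every parameter. ∎
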